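# Shape optimization for Stokes flow on a reference domain: exact convergence orders and a logarithmic loss in the optimal wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact convergence orders of the reference domain method of Fumagalli, Parolini and Verani for a family of channels that minimize the Stokes dissipation. The flow is driven by a generic smooth inflow vanishing near the corners, the outflow is of do-nothing type, and the curvature penalty is large. The method uses Taylor–Hood elements and quartic splines on a uniform mesh of size $h$ with a single triangle at the outflow corner. The optimal wall creates a corner singularity whose exponent $\lambda>1$ tends to $1$ as the penalty grows. As $h\to0$, the errors in the control (in $H^3$), the state and the cost are bounded above and below by multiples of $h^{2\lambda-1/2}$, $h^\lambda$ and $h^{2\lambda}$. Thus the known second-order bounds for control and state fail without their regularity assumption, and the order two for the cost cannot be raised uniformly in the data. At every interior point, the error in the wall position has exact order $h^{2\lambda}|\log h|$. The logarithm arises because $\lambda$ depends on the control.

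## Introduction

When a shape optimization problem is discretized, the error in the state perturbs the functional and displaces its minimizer. Convergence rates for this displacement were proved for the Poisson equation by Eppler, Harbrecht and Schneider [6] and by Kiniger and Vexler [10]. Fumagalli, Parolini and Verani [7] extended the reference domain approach of [10] to Stokes flow in a channel whose wall is the graph of a control $q$. With control mesh size $\sigma$ and state mesh size $h$, they bound the errors in the control (in $H^3$), the state and the cost by $O(\sigma^2+h^2)$. They assume that the state lies in $H^3\times H^2$, and their Appendix A relates this assumption to smoothness and compatibility of the data. Related upper bounds are available for shape gradients [9, 19], material derivatives [16] and shape gradient flows [8].

This paper asks how far the orders in [7] can be improved. We take a generic smooth inflow vanishing near the corners, a large penalty $\alpha$, and a uniform mesh with $\sigma=h$ and one triangle at the outflow corner. Theorem 2.6 gives the following exact orders as $h\to0$, where $1<\lambda\le1+C\alpha^{-2}$.

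| Error | Bound in [7], under its assumptions | Exact order here |
|---|---|---|
| control in $H^3$ | $h^2$ | $h^{2\lambda-1/2}$ |
| state in $H^1\times L^2$ | $h^2$ | $h^{\lambda}$ |
| optimal cost | $h^2$ | $h^{2\lambda}$ |
| control in $H^2$, and at each interior point | $h^2$ | $h^{2\lambda}\lvert\log h\rvert$ |

The singular functions at a corner between a no-slip wall and a do-nothing boundary are known [2, 14]. Errors of order $h^{2\lambda}$ caused by a corner are classical for the Laplacian [3, 18], and corners also limit the rates in optimal control on fixed polygons [1]. In those problems the exponent is fixed in advance.

Here the exponent is chosen by the optimizer. The error in the dissipation is positive and of order $h^{2\lambda(s)}$, where $s$ is the slope of the wall at the outflow. Its derivative in $s$ carries a factor $\log h$. The discrete optimizer therefore tilts the wall to reduce its own discretization error, and the whole wall moves. We know of no earlier result on this effect. The positivity needs a proof, since for Taylor–Hood elements the error in the dissipation is an indefinite quadratic form in the state error.

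Section 1 describes the problem and its optimal wall. Section 2 contains the error analysis and ends with the main theorem. Appendix A proves the regularity results, and Appendix B proves the positivity just mentioned.

## 1. The optimal control problem

Let $I=(0,1)$ and $Q=H^2(I)\cap H^1_0(I)$, with norm $\|q\|_Q=\|q''\|$. Unlabelled norms and scalar products are those of $L^2$. The domain $\Omega_q=\{x\in I,\ q(x)<y<1\}$ is bounded by the wall $\Gamma_q$, the outflow $\Gamma_1\subset\{x=0\}$, the symmetry line $\Gamma_2\subset\{y=1\}$ and the inflow $\Gamma_3\subset\{x=1\}$. Given $g\in C_c^\infty(I)$, the state solves

$$
\begin{aligned}
&-\Delta u+\nabla p=0,\quad \operatorname{div}u=0\ \text{ in }\Omega_q, &&u=0\ \text{ on }\Gamma_q,\qquad u=(g,0)\ \text{ on }\Gamma_3,\\
&\partial_nu-pn=0\ \text{ on }\Gamma_1, &&\partial_nu_1=u_2=0\ \text{ on }\Gamma_2 .
\end{aligned}
$$

We consider

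$$
\min_{q\in Q^{ad}}j(q),\qquad j(q)=E(q)+\alpha\|q\|_Q^2,\qquad E(q)=\int_{\Omega_q}|\nabla u|^2, \tag{1.1}
$$

where $Q^{ad}=\{q\in H^3(I)\cap Q:\ q\le1-\varepsilon,\ \|q\|_{H^3}\le C_{ad}\}$ and $\varepsilon\in(0,1)$. This is the problem of [7] with $\nu=1$ and with $\eta$, $\mathbf f$, $\mathbf g_N$, $\beta$ equal to zero. As in [7], the constant $C_{ad}>0$ is small: we take it so that $Q^{ad}$ lies in the ball $\mathcal U$ introduced below. Since $E$ is quadratic in $g$, a large $\alpha$ is equivalent to a slow inflow.

Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $g$ and $\alpha$, but not on $h$. Constants denoted by $C_0$ are also independent of $\alpha$.

### 1.1. Domain transformation

The map $T_q(x,y)=(x,y+(1-y)q(x))$ sends $\Omega_0=I^2$ onto $\Omega_q$. From now on $u$ and $p$ denote pulled-back fields. For a velocity–pressure pair $\Phi=(\Phi_u,\Phi_p)$, put $\mathcal D\Phi=(\nabla\Phi_u,\Phi_p)$. Let $X$ be the space of pairs in $H^1(\Omega_0)^2\times L^2(\Omega_0)$ whose velocity satisfies the homogeneous essential boundary conditions, with norm $\|\Phi\|_X=\|\mathcal D\Phi\|$. Set

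$$
A_q=(1-q)DT_q^{-1}DT_q^{-T},\qquad \operatorname{div}_qv=(1-q)\partial_xv_1-(1-y)q'\partial_yv_1+\partial_yv_2,
$$

$$
B_q(\Phi,\Psi)=\int_{\Omega_0}\big(\nabla\Phi_uA_q:\nabla\Psi_u-\Phi_p\operatorname{div}_q\Psi_u-\Psi_p\operatorname{div}_q\Phi_u\big)=(M_q\mathcal D\Phi,\mathcal D\Psi).
$$

The matrix $M_q$ is symmetric, and its entries are polynomials in $y$, $q$, $q'$ and $(1-q)^{-1}$.

With the lifting $G=((g(y),0),0)$, the state $U(q)=(u,p)\in G+X$ is defined by $B_q(U(q),\Phi)=0$ for all $\Phi\in X$.

### 1.2. Well-posedness and corner expansion

The form $B_0$ is inf-sup stable on $X$, and $Q\subset W^{1,\infty}(I)$. Hence $U$ is a smooth function of $q$ on a small closed ball $\mathcal U\subset Q$ centred at $0$, with bounded first and second derivatives. We shrink $\mathcal U$ finitely many times below. Writing $M_q'[\phi]$ for the derivative in the direction $\phi$, we have

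$$
E(q)=B_q(U,U),\qquad E'(q)\phi=(M_q'[\phi]\mathcal DU,\mathcal DU),\qquad |M_q'[\phi]|\le C_0(|\phi|+|\phi'|). \tag{1.2}
$$

We next construct the leading singular function. The wedge $\{x>0,\ y>sx\}$ has opening $\omega=\pi/2-\arctan s$. Use a complex coordinate $z=Re^{i\varphi}$ in which the wall is $\varphi=0$ and the outflow is $\varphi=\omega$. For holomorphic $f_1,f_2$, Goursat's formulas

$$
v=-f_1+z\overline{f_1'}+\overline{f_2},\qquad p=4\operatorname{Re}f_1'
$$

define a Stokes flow. On the outflow, $\partial_nv-pn=-i\,\partial_R(v+4f_1)$. The choice $f_1=\frac i4cz^\mu$, $f_2=-\frac i4(\bar c+\mu c)z^\mu$, with $\mu$ real, gives

$$
v=\tfrac12R^\mu\big(c\sin\mu\varphi+\mu\bar c\,e^{i(1-\mu)\varphi}\sin\varphi\big),\qquad p=-\mu R^{\mu-1}\operatorname{Im}\big(ce^{i(\mu-1)\varphi}\big). \tag{1.3}
$$

This velocity vanishes on the wall, where $|\nabla v|=\mu|\operatorname{Re}c|R^{\mu-1}$. The outflow condition reads

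$$
c(\sin\mu\omega-2i\cos\mu\omega)=\mu\bar c\,e^{i(1-\mu)\omega}\sin\omega .
$$

It has a solution $c\neq0$ exactly when

$$
\mu^2\sin^2\omega=1+3\cos^2\mu\omega. \tag{1.4}
$$

For $s=0$, the number $\mu=1$ is a simple root, with $c=1$. For small $s$ we obtain an analytic root $\lambda(s)$ and an analytic $c(s)$ with $|c(s)|=1$ and $c(0)=1$. Expanding (1.4) gives

$$
\lambda(s)=1+2s^2+O(s^3). \tag{1.5}
$$

Let $Z[s,\mu]$ be the pull-back of (1.3), with $c=c(s)$, under $(x,y)\mapsto(x,y+sx)$. Put $Z_s=Z[s,\lambda(s)]$. In polar coordinates $(r,\theta)$ at the origin, the velocity and pressure of $Z_s$ are $r^{\lambda(s)}$ and $r^{\lambda(s)-1}$ times analytic functions of $(s,\theta)$. In particular, $Z_0=((y,0),0)$.

Let $r_*$ be the distance to $(1,0)$. Let $\chi$ be a smooth cut-off equal to $1$ for $r\le1/4$ and to $0$ for $r\ge1/2$, and let $\chi_*$ be its analogue at $(1,0)$. Define weighted spaces $\mathcal K^k_a$ by

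$$
\|v\|_{k,a}^2=\sum_{l=0}^k\big\|r^{\,l-a}\,r_*^{\,l-a-3/4}\,\nabla^lv\big\|^2,
$$

and set

$$
Y^m_a=\{\Phi\in X:\ \Phi_u\in\mathcal K^m_{a+1},\ \Phi_p\in\mathcal K^{m-1}_a\oplus\mathbb R\chi_*\}.
$$

Here fields are continued across $\Gamma_2$, with $u_1,p$ even and $u_2$ odd, and the regularity is required across $\Gamma_2$ as well.

**Proposition 1.1.** *If $\mathcal U$ is small enough, then for $q\in\mathcal U$ we have $1\le\lambda(q'(0))\le9/8$, and the following hold.*

*(a) The state has the expansion*

$$
U(q)=G+\kappa(q)\chi Z_{q'(0)}+W(q), \tag{1.6}
$$

*where $(\kappa,W):\mathcal U\to\mathbb R\times Y^2_{5/4}$ is bounded and of class $C^1$.*

*(b) If $\|q\|_{H^3}$ is small enough, then $W(q)\in Y^3_{5/4}$.*

*(c) Let $f$ and $F$ be supported in $\{r\le1/2\}$. Let $\Theta\in X$ satisfy $B_q(\Theta,\Phi)=(f,\Phi_u)+(F,\mathcal D\Phi)$ for all $\Phi\in X$. Then $\|\Theta\|_{Y^2_{3/4}}\le C_0(\|f\|_{0,-1/4}+\|F\|_{1,3/4})$.*

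The proof is in Appendix A. In case (b), the Sobolev and trace inequalities on dyadic annuli give

$$
|\mathcal DW|\lesssim r^{1/4},\qquad x^{1/4}\,\nabla\mathcal DW(\cdot,0)\in L^2(I). \tag{1.7}
$$

In particular, $\kappa(0)=\partial_yu_1(0,0)$ is the wall shear at the outflow of the flat channel.

**Assumption 1.2.** The inflow $g\in C_c^\infty(I)$ satisfies $\kappa(0)\ne0$.

We show at the end of Appendix A that $g\mapsto\kappa(0)$ is a nonzero linear functional. The assumption therefore excludes only a hyperplane of profiles. It is in force from now on.

### 1.3. Optimality conditions

**Proposition 1.3.** *For large $\alpha$, the functional $j$ is strongly convex on $\mathcal U$. Its minimizer $\bar q$ satisfies $\|\bar q\|_{H^3}\le C_0/\alpha$ and is the unique solution of (1.1). Moreover, $\bar s=\bar q'(0)<0$ and $\kappa(\bar q)\ne0$. With $\lambda=\lambda(\bar s)$, we have $\bar q\in W^{4,\infty}(I)$ and, for some $c_0>0$,*

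$$
\bar q^{(4)}(x)=-c_0x^{2\lambda-2}(1+o(1))\ \ (x\to0),\qquad \|\bar q^{(5)}\|_{L^2(t,1)}\lesssim t^{2\lambda-5/2}\ \ (0<t<1). \tag{1.8}
$$

*Proof.* Strong convexity follows from $\|E''\|\le C_0$. Since $\alpha\|\bar q\|_Q^2\le E(0)$, the minimizer is interior to $\mathcal U$, and

$$
2\alpha(\bar q'',\phi'')+E'(\bar q)\phi=0\qquad\forall\phi\in Q. \tag{1.9}
$$

In (1.6), $\mathcal DZ_s$ is bounded and $\mathcal DW\in H^1(\Omega_0)$. Hence $\sup_x\int_0^1|\mathcal DU|^2dy\le C_0$, and (1.2) gives $|E'(\bar q)\phi|\le C_0\|\phi'\|$.

Let $m\in H^1_0(I)$ satisfy $(m',\phi')=E'(\bar q)\phi$ for all $\phi\in Q$. Then (1.9) says $2\alpha\bar q''=m$. Thus $\bar q''\in H^1_0(I)$ and $\|\bar q\|_{H^3}\le C_0/\alpha$. For large $\alpha$ it follows that $\bar q$ is interior to $Q^{ad}$, that Proposition 1.1(b) applies, and that $\kappa(\bar q)\ne0$.

For $\phi\in C_c^\infty(I)$, the classical formula for the derivative of the dissipation [15] is

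$$
E'(\bar q)\phi=\int_I\tau^2\phi,\qquad \tau(x)=|\nabla u\,DT_{\bar q}^{-1}|(x,0).
$$

Hence $2\alpha\bar q^{(4)}=-\tau^2$, which is bounded. Formulas (1.3), (1.6) and (1.7) give the first part of (1.8). They also give

$$
|(\tau^2)'|\lesssim x^{2\lambda-3}+|\nabla\mathcal DW(x,0)|,
$$

and the second part follows from (1.7) and $\lambda\le9/8$.

Finally, $\bar q''$ is concave, vanishes at both endpoints and is not identically zero. It is therefore positive in $I$, so $\bar q$ is strictly convex and $\bar q'(0)<0$. ∎

By (1.5), for large $\alpha$,

$$
1<\lambda\le1+C_0\alpha^{-2},\qquad \lambda'(\bar s)<0. \tag{1.10}
$$

## 2. A priori error estimates

Let $h=1/N$, and divide $\Omega_0$ into $N^2$ equal squares. Cut each square along the diagonal parallel to $x+y=0$. The origin then belongs to the single triangle $hT$, where $T=\{x,y>0,\ x+y<1\}$.

Throughout this section $\alpha$ is large and fixed, and $h$ is small. The symbols $B,M,U,W,\kappa,Z$ without arguments refer to $\bar q$.

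### 2.1. Control discretization

Let $Q_h$ consist of the functions in $H^3(I)\cap Q$ that are quartic on each interval $(ih,(i+1)h)$. The map $\phi\mapsto\phi''$ is a bijection from $Q_h$ onto the continuous piecewise quadratics. Let $\Pi_h$ be the $L^2$ projection onto the latter space. It is stable in $H^1(I)$ because the partition is uniform.

**Lemma 2.1.** *Let $q_h\in Q_h$ and $d=\bar q-q_h$. Then:*

*(a) $\|(1-\Pi_h)\bar q''\|+h\|(1-\Pi_h)\bar q''\|_{H^1}\lesssim h^{2\lambda+1/2}$;*

*(b) $\|d'''\|\gtrsim h^{2\lambda-1/2}$;*

*(c) $\|d'''\|\lesssim h^{2\lambda-1/2}+\sup_{\phi\in Q_h\setminus\{0\}}|(d'',\phi'')|/\|\phi'\|$.*

*Proof.* Interpolate $\bar q''$ linearly on $(0,h)$ and quadratically on the other intervals. The error, measured as in (a), is at most a multiple of

$$
h^2\|\bar q^{(4)}\|_{L^2(0,h)}+h^3\|\bar q^{(5)}\|_{L^2(h,1)}.
$$

So (a) follows from (1.8) and the stability of $\Pi_h$.

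By (1.8), $h^{1-2\lambda}(\bar q'''(hx)-\bar q'''(0))$ converges uniformly on $I$ to a nonzero multiple of $x^{2\lambda-1}$. This limit is not a polynomial, which proves (b).

For (c), take $v\in C_c^\infty(I)$ and let $\phi\in Q_h$ satisfy $\phi''=\Pi_hv'$. Then

$$
\|\phi'\|^2=-(\phi'',\phi)=(v,(\Pi_h\phi)')\lesssim\|v\|\,\|\phi'\|,\qquad ((\Pi_hd'')',v)=-(d'',\phi'').
$$

Hence $\|(\Pi_hd'')'\|$ is bounded by a multiple of the supremum in (c). The remainder $(1-\Pi_h)d''=(1-\Pi_h)\bar q''$ is estimated by (a). ∎

### 2.2. State discretization

Let $X_h\subset X$ be the $\mathbb P_2$–$\mathbb P_1$ Taylor–Hood space. The form $B_0$ is uniformly inf-sup stable on $X_h$. For pressures of mean zero this is classical [4, Section 8.8], and constants are controlled by the velocity $((1-x)y,0)$. By perturbation, $B_q$ is uniformly stable for $q\in\mathcal U$.

As in [7], define $U_h(q)=(u_h,p_h)\in G+X_h$ by $B_q(U_h(q),\Phi_h)=0$ for all $\Phi_h\in X_h$, with exact integration. Put

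$$
E_h(q)=(\nabla u_hA_q,\nabla u_h),\qquad j_h(q)=E_h(q)+\alpha\|q\|_Q^2 .
$$

The discrete problem is

$$
\min_{q\in Q^{ad}\cap Q_h}j_h(q). \tag{2.1}
$$

The maps $U_h$ and $E_h$ and their first two derivatives are bounded on $\mathcal U$ by a constant $C_0$. Formula (1.2) holds for them as well. With $e(q)=U(q)-U_h(q)\in X$, the state equation gives

$$
E_h(q)-E(q)=B_q(e(q),e(q)). \tag{2.2}
$$

We write $e=e(\bar q)$ and $\delta_h=B(e,e)$.

Let $I_h:X\to X_h$ be the Scott–Zhang operator [17] on velocities and a local $L^2$-stable projection on pressures. With $\rho=(r^2+h^2)^{1/2}$, define

$$
\mathcal E_\gamma(\Phi)=\|\rho^\gamma\mathcal D(\Phi-I_h\Phi)\|+h^{-1}\|\rho^\gamma(\Phi-I_h\Phi)_u\|.
$$

Galerkin orthogonality gives

$$
|B(\Phi,e)|\lesssim\mathcal E_{-\gamma}(\Phi)\,\|\rho^\gamma\mathcal De\|\qquad\forall\Phi\in X. \tag{2.3}
$$

**Lemma 2.2.** *(a) Let $(m,a)$ be $(2,\frac34)$, $(2,\frac54)$ or $(3,\frac54)$, and let $a+\gamma\le m-1$. Then $\mathcal E_\gamma(\Phi)\lesssim h^{a+\gamma}\|\Phi\|_{Y^m_a}$.*

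*(b) Let $\Phi\in X$ satisfy $|\nabla^k\mathcal D\Phi|\lesssim r^{\lambda-1-k}(1+|\log(r/h)|)$ for $k=0,2$. Then $\mathcal E_\gamma(\Phi)\lesssim h^{\lambda+\gamma}$ for $0\le\gamma\le\frac34$.*

*Proof.* Use the stability of $I_h$ near the origin and the local interpolation estimates elsewhere. For $k=1,2$ this gives

$$
\mathcal E_\gamma(\Phi)\lesssim h^\gamma\|\mathcal D\Phi\|_{L^2(r<Ch)}+h^k\|r^\gamma\nabla^k\mathcal D\Phi\|_{L^2(r>h)} .
$$

For (a), take $k=m-1$, and note that $\mathcal D\Phi\in H^{m-1}$ near $(1,0)$ in all three cases. For (b), take $k=2$ and integrate in $r/h$, using $\lambda+\gamma<2$. ∎

The next lemma combines duality with the superapproximation technique of Nitsche and Schatz [13].

**Lemma 2.3.** *For $0\le\gamma\le\frac34$, we have $\|\rho^\gamma\mathcal De\|\lesssim h^{\lambda+\gamma}$.*

*Proof.* By (1.6) and Lemma 2.2, $\mathcal E_\gamma(U-G)\lesssim h^{\lambda+\gamma}$. Quasi-optimality gives the case $\gamma=0$. By Hölder's inequality, only $\gamma=\frac34$ remains.

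For $f,F,\Theta$ as in Proposition 1.1(c), estimate (2.3) and Lemma 2.2(a) give

$$
|(f,e_u)+(F,\mathcal De)|=|B(\Theta,e)|\lesssim h^{\lambda+3/4}\big(\|f\|_{0,-1/4}+\|F\|_{1,3/4}\big). \tag{2.4}
$$

Let $\psi=\chi\rho^{3/4}+1-\chi$. Then $\psi\asymp\rho^{3/4}$ and $|\nabla^k\psi|\lesssim\rho^{3/4-k}$, and $\nabla\psi$ is supported in $\{r\le1/2\}$. Taking $F=0$ and $f=\rho^{-1/2}e_u\mathbf 1_{r\le1/2}$ in (2.4), we obtain

$$
\big\||\nabla\psi|\,e_u\big\|\lesssim h^{\lambda+3/4}. \tag{2.5}
$$

Let $N_h$ denote nodal interpolation, and let $\Phi_h=(v_h,\Phi_{h,p})\in X_h$. On each triangle $K$, the interpolation and inverse estimates give

$$
\|\mathcal D(1-N_h)(\psi\Phi_h)\|_{L^2(K)}\lesssim h^{3/4}\big(\|\mathcal D\Phi_h\|_{L^2(K)}+\|v_h/\rho\|_{L^2(K)}\big).
$$

Hardy's inequality $\|v_h/r\|\lesssim\|\nabla v_h\|$ then yields

$$
\|(1-N_h)(\psi\Phi_h)\|_X\lesssim h^{3/4}\|\Phi_h\|_X. \tag{2.6}
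$$

Put $F=M(v_h\otimes\nabla\psi,0)$. Since $M$ is Lipschitz, Hardy's inequality also gives $\|F\|_{1,3/4}\lesssim\|\Phi_h\|_X$. By the product rule and Galerkin orthogonality,

$$
B(\psi e,\Phi_h)=B\big(e,(1-N_h)(\psi\Phi_h)\big)+\big(M(e_u\otimes\nabla\psi,0),\mathcal D\Phi_h\big)-(F,\mathcal De).
$$

By (2.6), (2.5) and (2.4), respectively, each term is $O(h^{\lambda+3/4}\|\Phi_h\|_X)$.

Finally, write $e=(1-I_h)(U-G)+\xi_h$, where $\xi_h\in X_h$ and $\|\xi_h\|_X\lesssim h^\lambda$. By (2.6),

$$
\|\psi e-N_h(\psi\xi_h)\|_X\lesssim\mathcal E_{3/4}(U-G)+h^{3/4}\|\xi_h\|_X\lesssim h^{\lambda+3/4}.
$$

The discrete inf-sup condition, applied to $N_h(\psi\xi_h)$, now gives $\|\psi e\|_X\lesssim h^{\lambda+3/4}$. Together with (2.5), this proves the lemma. ∎

**Proposition 2.4.** *For large $\alpha$ and small $h$, the error $\delta_h=E_h(\bar q)-E(\bar q)$ is positive, and $\delta_h\asymp h^{2\lambda}$.*

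The upper bound follows from Lemma 2.3. The lower bound is proved in Appendix B. It is the only step that uses the particular pattern of the mesh.

### 2.3. The discrete shape gradient

**Proposition 2.5.** *Uniformly for $\phi\in Q$,*

$$
E_h'(\bar q)\phi-E'(\bar q)\phi=2\lambda'(\bar s)\,\delta_h\,(\log h)\,\phi'(0)+O\big(h^{2\lambda}\|\phi\|_Q\big). \tag{2.7}
$$

*Proof.* Let $\|\phi\|_Q=1$, and denote derivatives in the direction $\phi$ by a dot. Differentiate (2.2). Since $\dot U_h\in X_h$, we obtain

$$
(E_h-E)'(\bar q)\phi=(M'[\phi]\mathcal De,\mathcal De)+2B(\dot U,e).
$$

The first term is $O(h^{2\lambda})$. For the second, differentiate (1.6):

$$
\dot U=\phi'(0)\lambda'(\bar s)(\log h)\,\kappa\chi Z+\kappa\phi'(0)\Xi_h+\dot\kappa\,\chi Z+\dot W,
$$

where

$$
\Xi_h=\chi\big(\partial_sZ_s|_{s=\bar s}-\lambda'(\bar s)(\log h)Z\big).
$$

The field in parentheses equals $\lambda'(\bar s)\log(r/h)Z$ plus a field with the same homogeneity as $Z$. Thus $\Xi_h$ and $\chi Z$ satisfy the hypothesis of Lemma 2.2(b). By (2.3), both $B(\Xi_h,e)$ and $B(\chi Z,e)$ are $O(h^{2\lambda})$.

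Since $\dot W$ is bounded in $Y^2_{5/4}$, Lemmas 2.2(a) and 2.3 give

$$
|B(\dot W,e)|\lesssim\mathcal E_{-1/4}(\dot W)\,\|\rho^{1/4}\mathcal De\|\lesssim h^{\lambda+5/4}\le h^{2\lambda}.
$$

It remains to treat the first term of $\dot U$. We have $U-G-e\in X_h$ and $W\in Y^3_{5/4}$, so

$$
B(\kappa\chi Z,e)=B(U-G,e)-B(W,e)=\delta_h+O(h^{\lambda+5/4}).
$$

Since $h^{\lambda+5/4}|\log h|\lesssim h^{2\lambda}$, this proves (2.7). ∎

### 2.4. Exact convergence orders

**Theorem 2.6.** *Let Assumption 1.2 hold, and use the meshes and spaces described in this section. There is $\alpha_0$ such that the following holds for every $\alpha\ge\alpha_0$. The exponent $\lambda=\lambda(\bar q'(0))$ satisfies $1<\lambda\le1+C_0\alpha^{-2}$. For all sufficiently small $h$, problem (2.1) has exactly one local minimizer $\bar q_h$, and*

$$
\begin{aligned}
&\text{(a)}&\|\bar q-\bar q_h\|_{H^3(I)}&\asymp h^{2\lambda-1/2},\\
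&\text{(b)}&\|U(\bar q)-U_h(\bar q_h)\|_X&\asymp h^{\lambda},\\
&\text{(c)}&j_h(\bar q_h)-j(\bar q)&\asymp h^{2\lambda},\\
&\text{(d)}&\|\bar q-\bar q_h\|_{H^2(I)}&\asymp h^{2\lambda}|\log h|,\\
&\text{(e)}&\bar q(x)-\bar q_h(x)&\asymp h^{2\lambda}|\log h|\;x(1-x)\quad\text{uniformly for }x\in I.
\end{aligned}
$$

*In particular, the differences in (c) and (e) are positive.*

*Proof.* As in Proposition 1.3, $j_h$ is strongly convex on $\mathcal U$, and its minimizer $\bar q_h$ over $\mathcal U\cap Q_h$ is interior. Once (a) is proved, $\bar q_h$ lies in $Q^{ad}$ for small $h$. By convexity it is then the only local minimizer of (2.1).

Put $d=\bar q-\bar q_h$. Subtracting the optimality conditions gives

$$
2\alpha(d'',\phi'')=E_h'(\bar q_h)\phi-E'(\bar q)\phi\qquad\forall\phi\in Q_h. \tag{2.8}
$$

*Proof of (d) and (e).* The cubic $\zeta=x(1-x)(2-x)/6$ belongs to $Q_h$ and satisfies $(\zeta'',\phi'')=\phi'(0)$ for all $\phi\in Q$. Set

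$$
t_h=\alpha^{-1}\lambda'(\bar s)\,\delta_h\log h .
$$

By (1.10) and Proposition 2.4, $t_h$ is positive and $t_h\asymp h^{2\lambda}|\log h|$. From (2.8), (2.7) and $\|E_h''\|\le C_0$, we get

$$
|((d-t_h\zeta)'',\phi'')|\le\Big(\frac{C_0}{2\alpha}\|d\|_Q+O(h^{2\lambda})\Big)\|\phi\|_Q\qquad\forall\phi\in Q_h.
$$

This bounds $\Pi_h(d-t_h\zeta)''$, and Lemma 2.1(a) bounds the complementary part. Hence

$$
\|d-t_h\zeta\|_Q\le\frac{C_0}{2\alpha}\|d\|_Q+O(h^{2\lambda}).
$$

For large $\alpha$ and then small $h$, it follows that $\|d-t_h\zeta\|_Q\le t_h/10$. Since $\|\zeta\|_Q=1/\sqrt3$, this gives (d).

Every $\phi\in Q$ satisfies $|\phi(x)|\le x(1-x)\|\phi\|_Q$, while $\zeta(x)/(x(1-x))$ lies between $1/6$ and $1/3$. This gives (e).

*Proof of (c).* Since $j'(\bar q)=0$, Taylor's formula and (2.7) give

$$
|j_h(\bar q_h)-j_h(\bar q)|\lesssim|(E_h-E)'(\bar q)d|+\|d\|_Q^2\lesssim h^{4\lambda}|\log h|^2 .
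$$

So $j_h(\bar q_h)-j(\bar q)=\delta_h+o(h^{2\lambda})$, and Proposition 2.4 applies.

*Proof of (b).* Write $U_h(\bar q_h)=U-e+D$, where $\|D\|_X\lesssim\|d\|_Q$. The upper bound follows from Lemma 2.3 and (d).

By (1.6) and (1.7), $h^{1-\lambda}p(h\,\cdot)\to\kappa Z_p$ in $L^2(T)$. The limit is nonzero and homogeneous of noninteger degree, so it is not a polynomial. Hence the distance in $L^2(hT)$ from $p$ to the affine functions is at least a positive multiple of $h^\lambda$.

*Proof of (a).* The lower bound is Lemma 2.1(b). For the upper bound, express both terms on the right of (2.8) by (1.2). We have $|\mathcal DU|\lesssim\rho^{\lambda-1}$ and

$$
|M'_{\bar q_h}[\phi]-M'_{\bar q}[\phi]|\lesssim\|d\|_Q(|\phi|+|\phi'|).
$$

Therefore

$$
|(d'',\phi'')|\lesssim\int_{\Omega_0}(|\phi|+|\phi'|)\Big(\rho^{\lambda-1}|\mathcal De|+|\mathcal DD|+\|d\|_Q+|\mathcal De|^2+|\mathcal DD|^2\Big).
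$$

Since $\phi$ depends on $x$ alone, the first term is bounded by a multiple of

$$
\|\phi'\|\,\|\rho^{3/4}\mathcal De\|\Big(\int_0^1(y+h)^{2\lambda-7/2}dy\Big)^{1/2}\lesssim h^{2\lambda-1/2}\|\phi'\|.
$$

The next two terms contribute $O(h^{2\lambda}|\log h|\,\|\phi'\|)$. The last two contribute $O(h^{2\lambda}\|\phi'\|_{L^\infty})$, and $\|\phi'\|_{L^\infty}\lesssim h^{-1/2}\|\phi'\|$ on $Q_h$. Lemma 2.1(c) completes the proof. ∎

**Remark 2.7.** The lower bounds in (a) and (b) are best approximation bounds. They hold on these meshes for every fixed polynomial degree. The lower bound in (d) is of a different kind: by Lemma 2.1(a), the space $Q_h$ approximates $\bar q$ in $H^2$ with the higher order $2\lambda+1/2$.

**Remark 2.8.** In these examples the constraints are inactive, $j''$ is positive definite, and the data are smooth and vanish near every corner. Nevertheless, $p\notin H^2(\Omega_0)$ and $\bar q\notin H^5(I)$, by (1.6)–(1.8). The regularity assumed in [7] therefore does not follow from smoothness and corner compatibility of the data. The main theorem of [7] is conditional on that regularity, and its first two estimates are false without it.

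## Conclusions

For the channels and meshes considered here, the orders for the control in $H^3$, the state and the cost are exactly $2\lambda-\frac12$, $\lambda$ and $2\lambda$. They tend to $\frac32$, $1$ and $2$ as $\alpha\to\infty$. No larger orders can hold for all smooth data, even for nearly flat optimal walls. The computed wall lies strictly outside the optimal one, and its error exceeds that of the cost by exactly one logarithm.

These statements are asymptotic in $h$, with constants and a threshold for $h$ that depend on $\alpha$. They do not cover small penalties. The lower bounds in (c)–(e) are proved only for the stated mesh pattern.

## Appendix A. Regularity at the corners

The formulas for $M_q$ respect the parities fixed in Section 1.2. Reflection across $\Gamma_2$ therefore turns the state problem into a problem on a rectangle. It suffices to study the corners $(0,0)$ and $(1,0)$.

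For $F=(F',F_0)$ with $F'$ matrix-valued, put $\mathcal AF=(-\operatorname{div}F',F_0,F'n|_{\Gamma_1})$. This operator is bounded from $\mathcal K^{m-1}_a$ into

$$
\mathcal F^m_a=\mathcal K^{m-2}_{a-1}\times\mathcal K^{m-1}_a\times\big(\mathcal K^{m-1}_a\big)\big|_{\Gamma_1}.
$$

By Green's formula, $\mathcal L_q\Phi=\mathcal A(M_q\mathcal D\Phi)$ is the strong form of $B_q$.

**The flat channel.** We use Kondrat'ev's theorem [11, 12] for the Stokes system [2, 5, 14] in the following form. Let $m\ge2$ and $a>0$. Suppose that no corner exponent at $(0,0)$ has real part $0$ or $a$, and that none at $(1,0)$ has real part $0$ or $a+\frac34$. Then a weak solution with data in $\mathcal F^m_a$ is an element of $\mathcal K^m_{a+1}\times\mathcal K^{m-1}_a$ plus a linear combination of the cut-off singular solutions with exponents between these lines.

At the two right angles, the exponents, with their multiplicities, are the nonzero roots of

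$$
\mu^2-\tfrac52=\tfrac32\cos\pi\mu\quad\text{at }(0,0),\qquad \sin(\pi\mu/2)=\pm\mu\quad\text{at }(1,0);
$$

see [2, 14] and [5], respectively. The first equation is (1.4) with $\omega=\pi/2$.

Consider the first equation. If $0\le\operatorname{Re}\mu\le1$, its imaginary part forces $\mu$ to be real or purely imaginary, and its real part then forces $\mu=1$. If $\mu=1+t+ib$ with $0<t\le\frac14$, its real part is

$$
\tfrac32\cos\pi t\,\cosh\pi b=\tfrac32-2t-t^2+b^2 .
$$

This is impossible, since the left side is at least $\frac32-\frac{3\pi^2}4t^2+b^2$.

The second equation has no nonzero purely imaginary root. If $0<\operatorname{Re}\mu\le2$, its real part forces the plus sign and $\operatorname{Re}\mu\ge1$. Its imaginary part then forces $\mu$ to be real, so $\mu=1$.

In both cases $\mu=1$ is simple. The corresponding solutions are $Z_0$ at $(0,0)$ and the constant pressure at $(1,0)$. With unique weak solvability and the open mapping theorem, we conclude that

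$$
\mathcal L_0:Y^2_{3/4}\to\mathcal F^2_{3/4},\qquad \Lambda_0:\mathbb R\times Y^m_{5/4}\to\mathcal F^m_{5/4}\quad(m=2,3)
$$

are isomorphisms, where $\Lambda_q(\kappa,W)=\mathcal L_q(\kappa\chi Z_{q'(0)}+W)$.

**Proof of Proposition 1.1.** We show that $\mathcal L_q$ and $\Lambda_q$ depend smoothly, in operator norm, on small $q\in H^m(I)\cap Q$.

The entries of $M_q$ are polynomials in $y$ whose coefficients depend smoothly on $q$ in the algebra $H^{m-1}(I)$. Such coefficients are multipliers of $\mathcal K^{m-1}_a$. Indeed, their derivatives of order below $m-1$ are bounded. For the highest derivative, apply

$$
\|b(x)v\|\le C_0\|b\|_{L^2(I)}\|v\|_{H^1(\Omega_0)}
$$

with the weights included in $v$. Piola's identity gives $\mathcal L_q(0,\chi_*)=(\operatorname{cof}(DT_q)\nabla\chi_*,0,0)$, which is supported away from the corners. This proves the claim for $\mathcal L_q$ on $Y^m_a$.

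Now put $s=q'(0)$ and $M^s=M_q(0,0)$, and split

$$
\mathcal L_q(\chi Z_s)=\mathcal A\big(M^s\mathcal D(\chi Z_s)\big)+\mathcal A\big((M_q-M^s)\mathcal D(\chi Z_s)\big).
$$

By the construction of $Z_s$, the first term is smooth and supported in $\operatorname{supp}\nabla\chi$.

In the second term, $M_q-M^s$ vanishes at the origin, so it is $O(r^{1/2})$. Also $|\nabla^k\mathcal D\partial_s^l(\chi Z_s)|\le C_{k,l}\,r^{-k-1/8}$ for all $k,l$. Consider the weighted derivatives in the $\mathcal K^{m-1}_{5/4}$ norm of the product. Terms with no derivative on $M_q-M^s$ are $O(r^{-7/8})$. The others are bounded by $b(x)y^{-3/8}$ with $b\in L^2(I)$. All are square integrable. These bounds are bilinear in the two factors and apply equally to their derivatives in $q$. This proves the claim for $\Lambda_q$.

Both operators therefore remain invertible for small $q$. Taking $(\kappa,W)=-\Lambda_q^{-1}\mathcal L_qG$ proves (a) and (b). For (c), take $\Theta=\mathcal L_q^{-1}((f,0,0)+\mathcal AF)$. ∎

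**Profiles satisfying Assumption 1.2.** Let $U$ be any weak solution in the flat channel. The data $\mathcal L_0(\chi U)$ are supported in $\operatorname{supp}\nabla\chi$, and their $\mathcal F^2_{5/4}$ norm is bounded by a multiple of $\|U\|_{H^1\times L^2}$. Applying $\Lambda_0^{-1}$ shows that the coefficient $\kappa$ is continuous in this norm.

For the Poiseuille flow $u=(-y(2-y),0)$, $p=2x$, the coefficient equals $-2$. Points have zero capacity, so there are smooth cut-offs $\chi_n$, vanishing near the two inflow corners, such that $\chi_nu\to u$ in $H^1$. The profiles $g_n=(\chi_nu_1)(1,\cdot)$ belong to $C_c^\infty(I)$. Their states converge to the Poiseuille flow, so their coefficients tend to $-2$.

## Appendix B. The sign of the error in the dissipation

Triangulate the quadrant $\mathcal C=(0,\infty)^2$ with the pattern of Section 2 and mesh size $1$. For $f$ continuous away from the origin, let $\mathcal If$ be its piecewise linear interpolant, with the value $\frac12(f(1,0)+f(0,1))$ assigned at the origin. Let $\mathcal P$ be the space of quadratic vector fields vanishing on $y=0$. For $0\le\epsilon<1$, define

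$$
J_\epsilon(v,\varpi)=\min_{\hat v\in v+\mathcal P}\int_T\Big((1-\epsilon)|\nabla\hat v|^2-2\varpi\operatorname{div}\hat v-\epsilon\varpi^2\Big)-\Big(\frac2{1-\epsilon}+\epsilon\Big)\int_{\mathcal C\setminus T}\varpi^2 .
$$

This function is continuous on $[0,1)\times H^1(T)^2\times L^2(\mathcal C)$ and homogeneous of degree two in $(v,\varpi)$.

**Lemma B.1.** *Let $w=(2y\log r+x\theta,\,-y\theta)$ and $\vartheta=\theta-\mathcal I\theta$. Then $J_0(w,-2\vartheta)\ge0.01$.*

*Proof.* We show that the minimum over $T$ exceeds $0.13$ and that $\|\vartheta\|^2_{L^2(\mathcal C\setminus T)}<0.015$. This suffices, since $0.13-8\cdot0.015=0.01$.

*The corner triangle.* Use the coordinates $t=x+y\in(0,1)$ and $\xi=(y-x)/t\in(-1,1)$. Then $dx\,dy=\frac12t\,dt\,d\xi$ and $\theta=\frac\pi4+\arctan\xi$. Moreover,

$$
\nabla w=\begin{pmatrix}f_1&2\log r+1+f_2\\ f_2&-f_1\end{pmatrix},\qquad f_1=\theta+\frac1{1+\xi^2}-\frac12,\qquad f_2=\frac12+\frac\xi{1+\xi^2}.
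$$

Let $\Pi$ be the $L^2(T)$ projection onto $\operatorname{span}\{1,t,t\xi\}$, the affine functions. Integration gives

$$
\Pi f_1=\tfrac{\pi-1}2+(\pi-2)(y-x),\qquad \Pi f_2=\tfrac12+(4-\pi)(y-x),\qquad \Pi\vartheta=k(y-x),
$$

where $k=\frac{3\pi}4-2$. Since $\operatorname{div}w=0$, the divergence of $\hat v\in w+\mathcal P$ is affine. Hence

$$
\int_T\big(|\nabla\hat v|^2+4\vartheta\operatorname{div}\hat v\big)=\|(1-\Pi)\nabla w\|^2+\|\Pi\nabla\hat v+2(\Pi\vartheta)\,\mathrm{Id}\|^2-\tfrac23k^2. \tag{B.1}
$$

The functions

$$
\xi(3-4t),\qquad \frac1{1+\xi^2}-\frac\pi4,\qquad \log t-2t+\frac{11}6
$$

are orthogonal to one another and to the affine functions. Their squared norms are $\frac16$, $\frac12(\frac\pi8+\frac14-\frac{\pi^2}{16})$ and $\frac1{72}$. Apply Bessel's inequality, using the first function for all four entries of $\nabla w$, the second for the diagonal entries, and the third for the upper right entry. This yields

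$$
\|(1-\Pi)\nabla w\|^2\ge\tfrac13\Big[\big(\tfrac\pi4-\tfrac12\big)^2+\big(1-\tfrac\pi4\big)^2\Big]+\Big(\tfrac\pi8+\tfrac14-\tfrac{\pi^2}{16}\Big)+\tfrac1{18}>0.1239 .
$$

The $x$-derivative of a field in $\mathcal P$ is a multiple of $y$. The squared distance in $L^2(T)$ from $a+b(y-x)$ to $\operatorname{span}\{y\}$ is $a^2/6-ab/6+b^2/16$. In the first column of the second term of (B.1), the two entries have

$$
(a,b)=\big(\tfrac{\pi-1}2,\tfrac{5\pi}2-6\big)\qquad\text{and}\qquad(a,b)=\big(\tfrac12,4-\pi\big).
$$

They contribute more than $0.0750$ and $0.0161$. Since $\frac23k^2<0.0846$, the quantity (B.1) exceeds $0.13$.

*The other triangle of the first square.* The function $\vartheta$ is harmonic there. On each edge, $|\vartheta|$ has the form $|\arctan t-\pi t/4|$ with $0\le t\le1$, which is less than $0.072$. By the maximum principle, this triangle contributes less than $0.0026$ to $\|\vartheta\|^2$.

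*The remaining squares.* Write the points of such a square as $c+z$, where $c\in\mathbb C$ is its centre. Then $|c|^2\ge5/2$ and $|z|^2\le1/2$, and

$$
\vartheta=\operatorname{Im}\sum_{n\ge2}\frac{(-1)^{n-1}}{nc^n}R_n,\qquad R_n=z^n-\mathcal Iz^n .
$$

The real and imaginary parts of $R_2$ are orthogonal on the square, with squared norms $1/90$ and $2/45$. Hence $\|\operatorname{Im}(e^{i\varphi}R_2)\|^2\le2/45$ for every $\varphi$. We also have $\mathcal Iz^3=-\bar z/2$ and $\mathcal Iz^4=-1/4$. The moments

$$
\int|z|^2=\tfrac16,\qquad \int z^4=-\tfrac1{60},\qquad \int|z|^6=\tfrac3{280}
$$

then give $\|R_3\|^2=1/28$ and $\|R_4\|\le1/4$. For $n\ge5$ we use $\|R_n\|\le2\cdot2^{-n/2}$.

The triangulated square is invariant under $z\mapsto-z$, so the even and odd parts of the series are orthogonal. Summing the geometric tails, their norms are at most $|c|^{-2}$ times

$$
\tfrac12\sqrt{\tfrac2{45}}+\tfrac1{40}+\tfrac1{120}<0.139\qquad\text{and}\qquad\tfrac1{3\sqrt{70}}+\tfrac1{20\sqrt5}<0.063,
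$$

respectively. So the square contributes less than $0.0233\,|c|^{-4}$.

The classical lattice sum $\sum_{(m,n)\neq0}(m^2+n^2)^{-2}$ equals $\frac23\pi^2\mathsf G$, where $\mathsf G=0.9159\ldots$ is Catalan's constant. Pairs of odd integers account for $3/16$ of it. Over the remaining squares, therefore,

$$
\sum|c|^{-4}=\tfrac12\pi^2\mathsf G-4<0.521 .
$$

Altogether, $\|\vartheta\|^2_{L^2(\mathcal C\setminus T)}<0.0026+0.0233\cdot0.521<0.015$. ∎

**Proof of the lower bound in Proposition 2.4.** Let $\epsilon$ be the supremum over $\Omega_0$ of the operator norm of $M_{\bar q}-M_0$. Then $\epsilon\le C_0/\alpha$.

The function $\operatorname{div}_{\bar q}e_u$ is orthogonal to all discrete pressures. In $\delta_h=B(e,e)$ we may thus replace $e_p$ by $\varpi_h=p-\hat p_h$, for any discrete pressure $\hat p_h$. This gives

$$
\delta_h\ge\int_{\Omega_0}\Big((1-\epsilon)|\nabla e_u|^2-2\varpi_h\operatorname{div}e_u-\epsilon\varpi_h^2\Big).
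$$

Outside $hT$, the integrand is at least $-(\frac2{1-\epsilon}+\epsilon)\varpi_h^2$. On $hT$ the lifting $G$ vanishes for small $h$, so $u_h\in\mathcal P$ there. Extending $\varpi_h$ by zero and rescaling, we obtain

$$
\delta_h\ge h^{2\lambda}J_\epsilon\big(h^{-\lambda}u(h\,\cdot),\ h^{1-\lambda}\varpi_h(h\,\cdot)\big).
$$

Choose

$$
\hat p_h=\kappa h^{\lambda-1}(\mathcal IZ_p)(\cdot/h)+I_h(p-\kappa Z_p).
$$

The function $p-\kappa Z_p$ is the sum of $W_p$ and a smooth function. By Lemma 2.2(a), its interpolation error is $O(h^{5/4})=o(h^\lambda)$. Together with (1.7), this shows that the two arguments of $J_\epsilon$ converge, as $h\to0$, to $\kappa Z_u$ in $H^1(T)$ and to $\kappa(1-\mathcal I)Z_p$ in $L^2(\mathcal C)$.

By (1.3), the field $Z[s,1]$ has a velocity in $\mathcal P$ and a constant pressure. Subtracting it from $Z_s$ does not change the limiting value of $J_\epsilon$. For $s\ne0$, put

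$$
\tilde Z_s=\frac{2\,(Z_s-Z[s,1])}{\lambda(s)-1}=2\int_0^1\partial_\mu Z\big[s,1+t(\lambda(s)-1)\big]\,dt .
$$

We have shown that

$$
\liminf_{h\to0}h^{-2\lambda}\delta_h\ge\tfrac14\kappa^2(\lambda-1)^2\,J_\epsilon\big(\tilde Z_{\bar s,u},(1-\mathcal I)\tilde Z_{\bar s,p}\big). \tag{B.2}
$$

Differentiating (1.3) in $\mu$ gives

$$
\tilde Z_s\to2\,\partial_\mu Z[0,1]=\big(w+(y,0),\,-2\theta\big)\qquad\text{as }s\to0 .
$$

Uniformly in small $s$, we have $|\mathcal D\tilde Z_s|\le C_0(1+|\log r|)$ for $r\le3$, and $|\nabla^2\tilde Z_{s,p}|\le C_0r^{-7/4}$ for $r\ge1/2$. By dominated convergence, the arguments of $J_\epsilon$ in (B.2) converge in $H^1(T)^2\times L^2(\mathcal C)$ as $\bar s\to0$.

As $\alpha\to\infty$, both $\bar s$ and $\epsilon$ tend to zero. The last factor in (B.2) therefore tends to $J_0(w,-2\vartheta)$, which is positive by Lemma B.1. Since $\kappa\ne0$ and $\lambda>1$, the right side of (B.2) is positive for every sufficiently large $\alpha$. ∎

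## References

[1] T. Apel, M. Mateos, J. Pfefferer and A. Rösch, Error estimates for Dirichlet control problems in polygonal domains. arXiv:1704.08843.

[2] M. Beneš and P. Kučera, Solutions to the Navier–Stokes equations with mixed boundary conditions in two-dimensional bounded domains. *Math. Nachr.* 289 (2016) 194–212; arXiv:1409.4666.

[3] H. Blum and R. Rannacher, Extrapolation techniques for reducing the pollution effect of reentrant corners in the finite element method. *Numer. Math.* 52 (1988) 539–564.

[4] D. Boffi, F. Brezzi and M. Fortin, *Mixed Finite Element Methods and Applications*. Springer (2013).

[5] M. Dauge, Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I. *SIAM J. Math. Anal.* 20 (1989) 74–97.

[6] K. Eppler, H. Harbrecht and R. Schneider, On convergence in elliptic shape optimization. *SIAM J. Control Optim.* 46 (2007) 61–83.

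[7] I. Fumagalli, N. Parolini and M. Verani, Shape optimization for Stokes flow: a reference domain approach. arXiv:1403.3540 (2014).

[8] W. Gong, C. Ma and Z. Zhang, An unfitted finite element method for PDE-constrained shape optimization via shape gradient flow. arXiv:2604.08917 (2026).

[9] R. Hiptmair, A. Paganini and S. Sargheini, Comparison of approximate shape gradients. *BIT* 55 (2015) 459–485.

[10] B. Kiniger and B. Vexler, A priori error estimates for finite element discretizations of a shape optimization problem. *ESAIM: M2AN* 47 (2013) 1733–1763.

[11] V. A. Kondrat'ev, Boundary problems for elliptic equations in domains with conical or angular points. *Trans. Moscow Math. Soc.* 16 (1967) 227–313.

[12] S. A. Nazarov and B. A. Plamenevsky, *Elliptic Problems in Domains with Piecewise Smooth Boundaries*. De Gruyter (1994).

[13] J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28 (1974) 937–958.

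[14] M. Orlt and A.-M. Sändig, Regularity of viscous Navier–Stokes flows in nonsmooth domains. In *Boundary Value Problems and Integral Equations in Nonsmooth Domains*, Dekker (1995) 185–201.

[15] O. Pironneau, On optimum profiles in Stokes flow. *J. Fluid Mech.* 59 (1973) 117–128.

[16] J. F. T. Rabago and H. Notsu, Mesh sensitivity and convergence of the finite element material derivative for the Stokes problem. arXiv:2612.03093 (2026).

[17] L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.* 54 (1990) 483–493.

[18] L. B. Wahlbin, On the sharpness of certain local estimates for $\mathring H^1$ projections into finite element spaces: influence of a reentrant corner. *Math. Comp.* 42 (1984) 1–8.

[19] S. Zhu and Z. Gao, Convergence analysis of mixed finite element approximations to shape gradients in the Stokes equation. *Comput. Methods Appl. Mech. Engrg.* 343 (2019) 127–150.
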